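\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mr}{\mu_{\mathbf r}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{What the Minimum Variance Principle Selects\\ in Bias Reduced Tail Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bias reduced estimators of the extreme value index $\xi$ depend on a model for the bias. Beirlant et al.\ (2018) choose this model by the minimum variance principle: they keep the estimator whose plot against the number $k$ of exceedances has the smallest empirical variance. Their limit theory does not cover this choice.

We determine what the principle selects on a range $k\le N$ when it may use any linear, scale invariant filter of a base plot, subject to a sufficiently large norm bound. The $n$ observations are i.i.d.\ with a smooth tail and a negative second order parameter, and $N\le n^\beta$ with $\beta<1$. The base plot is the Hill plot ($\xi>0$) or a probability weighted moment plot of high enough order ($\xi>-1/2$). The leading bias term is removed if and only if the squared standardized bias at $N$ grows faster than $\log N$. If the bias has an expansion in powers and $N$ is a matching power of $n$, the selected filter converges to the filter of least asymptotic variance that cancels every term exceeding the noise. With one such term the estimator has, for $k=o(N)$, the limit law of the extended (generalized) Pareto likelihood fit with the true second order parameter. No likelihood is used and no such parameter is estimated. The optimality is lost if the plot variance is weighted by a positive power of $k$.
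\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent with a common distribution function $F$ that has extreme value index (EVI) $\xi$, and let $X_{1,n}\le\ldots\le X_{n,n}$ be their order statistics. Peaks over threshold methods fit a generalized Pareto distribution (GPD), or a Pareto distribution if $\xi>0$, to the $k$ exceedances over $X_{n-k,n}$. The maximum likelihood (ML) estimator of $\xi$ has asymptotic variance $v_0/k$, where
\begin{equation}
v_0=\xi^2 \ \mbox{ (Pareto fit)},\qquad v_0=(1+\xi)^2\ \mbox{ (GPD fit, $\xi>-1/2$)}.
\label{v0}
\end{equation}
Its bias typically grows like $(k/n)^{-\rho}$, where $\rho<0$ is the second order parameter of the approximation used. See de Haan and Ferreira (2006).

Feuerverger and Hall (1999) and Beirlant et al.\ (1999, 2009) reduced this bias for $\xi>0$ by adding a second order term to the model. Beirlant et al.\ (2018) did so for $\xi>-1/2$. They give the exceedances the survival function
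\[
({\cal E}):\qquad \bar H(y)\left\{1+\delta B\left(\bar H(y)\right)\right\},
\]
with $\bar H$ a Pareto or GPD survival function and $B$ a bias function. Their limit theorem assumes that $B$ is consistently estimated. For the function $B$ given by second order regular variation, it yields asymptotic bias zero and asymptotic variance
\begin{equation}
\frac{v_0}{k}\left(\frac{1-\rho}{\rho}\right)^2 .
\label{vE}
\end{equation}
In their numerical work, however, $B$ is mostly chosen in another way. Among the candidates, parametric or not, they keep the one for which the plot $k\mapsto\hat\xi_k$ has the smallest empirical variance. They call this the \emph{minimum variance principle}.

Two different variances are involved here. One measures the flatness of a single plot, and the other is the sampling variance of an estimator. Does minimizing the first minimize the second? If the principle is left free to choose the form of the correction, does it find $B$? We answer these questions for corrections that are linear filters of a base plot. Under the smoothness condition of section 3, with a large enough bound on the filters and on a range $k\le N\le n^\beta$, $\beta<1$, the answer has three parts.
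\begin{itemize}
\item Let the bias be a finite sum of powers of $k/n$, up to a remainder of the order of the noise at $N$, with $N$ a power of $n$. Then the principle selects in the limit the minimum variance unbiased filter (Theorem 1). The number of terms and their exponents need not be known. With one term the variance is \eqref{vE}, even if the base plot is an inefficient moment plot.
\item For a regularly varying bias, the leading term is removed if and only if $N$ times the squared bias at $N$ is of larger order than $\log N$. At the boundary the limit is an explicit mixture of the first order and the extended fit (Theorem 2).
\item Equal weights matter. With weights $k^\gamma$, $\gamma>0$, which include the inverse variance weights, the selected filter is no longer optimal (Theorem 3).
\end{itemize}
The mechanism is that the standardized error of a tail estimator is asymptotically stationary in $\log k$. The sum of squares along the plot is therefore an ergodic sum over a time span $\log N$, and it acts as a penalty equal to $\log N$ times the asymptotic variance.

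This ergodic property was used by Drees (2003) to estimate the variance of a given estimator with negligible bias. Minimizing the output power of a filter under a unit gain constraint goes back to Capon (1969) in signal processing. Stability criteria for tail plots appear in Reiss and Thomas (2007) and Gomes and Pestana (2007), and Bladt et al.\ (2020) select $k$ from the empirical variance of trimmed Hill plots. Belzile and Davison (2026) give a review. We are not aware of an earlier limit theorem for the correction selected by flatness.

Minimum variance corrections for one bias term are known (Drees, 1998), and in practice $\rho$ is estimated separately, as in Gomes and Martins (2002) or, for $\xi$ around zero, Cai et al.\ (2013). The closest work on several terms is Zhou (2026), who treats $\xi>0$ and exponents that are multiples of one unknown number. The product $\prod_j(1+1/r_j)$ below is the classical M\"untz distance formula and also appears there. We allow unrelated exponents and $\xi>-1/2$, and we obtain exact normal limits. On the other hand, Zhou's confidence sets are valid uniformly in $F$, while our limits are for fixed $F$.

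Section 2 defines the filters and section 3 states the results. Section 4 works out the limits for distributions used by Beirlant et al.\ (2018) and shows that flattening over the whole sample can fail. The proofs are in the Appendix.

\section{Filtered plots and the minimum variance principle}

We start from one of two explicit plots $x_n(t)$, defined for real $t\in(0,n)$.
\begin{enumerate}
\item[(H)] {\bf The Hill plot}, for $\xi>0$:
\[
x_n(t)=\frac1t\sum_{1\le j\le t} j\log\frac{X_{n-j+1,n}}{X_{n-j,n}} .
\]
At $t=k$ this is the estimator of Hill (1975). In this case we put $a=1$ and $v_0=\xi^2$.
\item[(P)] {\bf A probability weighted moment plot}, for a fixed $a\ge1$ and $-1/2<\xi<a-1/2$:
\[
x_n(t)=a-\frac{I_{a+1}(t)}{I_a(t)-I_{a+1}(t)},\qquad
I_b(t)=\sum_{1\le j\le t}\Big(\frac jt\Big)^b(X_{n-j+1,n}-X_{n-j,n}),
\]
for $t\ge2$, and $x_n(t)=0$ for $t<2$. Up to discretization, $a=1$ gives the estimator of Hosking and Wallis (1987). For other orders see Diebolt et al.\ (2007). In this case we put $\alpha=a-\xi>1/2$ and $v_0=(1+\xi)^2$.
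\end{enumerate}

For a real signed measure $\mu$ on $(0,1]$ define
\[
\mu f(t)=\int f(tu)\,\mu(du),\qquad \phi_\mu(z)=\int u^z\mu(du),\qquad \|\mu\|=\int q(u)\,|\mu|(du),
\]
where $q(u)=u^{-1/2}\log(e/u)$. We call $\mu$ a \emph{filter} if $\|\mu\|<\infty$ and $\phi_\mu(0)=1$. A filter preserves constants and multiplies a bias term $t^r$ by $\phi_\mu(r)$. We call $\phi_\mu$ its \emph{symbol}. Applying two measures in turn gives their multiplicative convolution $\mu*\nu$. Its symbol is $\phi_\mu\phi_\nu$, and $\|\mu*\nu\|\le\|\mu\|\|\nu\|$ because $q(uv)\le q(u)q(v)$. The unit mass at $u$ is written $\Delta_u$.

Fix $M\ge1$ and let $\M$ be the set of filters with $\|\mu\|\le M$, under weak convergence. The minimum variance principle on the range $(0,N]$ is
\begin{equation}
\hat\mu\in\mathop{\rm argmin}_{\mu\in\M}S_n(\mu),\qquad
S_n(\mu)=\min_{c\in\mathbb R}\int_0^N\left(\mu x_n(t)-c\right)^2dt,\qquad
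\hat\xi_k=\hat\mu x_n(k).
\label{mvp}
\end{equation}
This is a least squares problem with a convex constraint. A minimizer exists, and any measurable choice may be used.

In case (H) a filtered plot is a kernel estimator in the sense of Cs\"org\H{o} et al.\ (1985), with kernel $\int_{[u,1]}v^{-1}\mu(dv)$. Every kernel of bounded variation with integral one arises in this way. This is the link with model $({\cal E})$. Formally linearizing the extended Pareto likelihood equations for a bias function $B$ gives a kernel proportional to $\int_0^1(vB'(v))^2dv+uB'(u)\int_0^1B(v)dv$. So \eqref{mvp} is a linearized search over bias functions. We use this correspondence only as motivation.

The possible limits of $\hat\mu$ are described by their symbols. By partial fractions, a real rational function that is bounded at infinity and has all its poles in ${\rm Re}\,z<-1/2$ is the symbol of a unique measure of finite norm. Let $\mu_\circ$ have the symbol
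\[
\phi_\circ(z)=1\ \mbox{ in case (H)},\qquad
\phi_\circ(z)=\frac{(1+\xi)(z+\alpha)(z+\alpha+1)}{\alpha(\alpha+1)(z+1)(z+1+\xi)}\ \mbox{ in case (P)},
\]
and let $\mu_\circ^{-1}$ have the symbol $1/\phi_\circ$. The filter $\mu_\circ$ will be seen to give the base plot the ML variance \eqref{v0}. For $r>0$ the filter
\[
\nu_r(du)=\frac{1+r}{r}\left\{(1+2r)u^rdu-\Delta_1(du)\right\},\qquad
\phi_{\nu_r}(z)=\frac{1+r}{r}\,\frac{r-z}{1+r+z},
\]
cancels $t^r$. For $\mathbf r=(r_1,\ldots,r_p)$ we set
\[
\mr=\mu_\circ*\nu_{r_1}*\cdots*\nu_{r_p},\qquad v_p=v_0\prod_{j=1}^p\left(1+\frac1{r_j}\right)^2 .
\]
Thus $\mr=\mu_\circ$ if $p=0$, and we write $\mu_r$ if $p=1$. None of these filters is supplied to the procedure \eqref{mvp}.

\section{Asymptotics of the flattest plot}

Let $U(x)=F^{\leftarrow}(1-1/x)$. Put $T(s)=\log U(1/s)$ and $\zeta=0$ in case (H), and $T(s)=U(1/s)$ and $\zeta=\xi$ in case (P). We assume that $F$ is continuous and that $T$ is continuously differentiable near $0$, with
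\[
({\cal A}):\qquad -T'(s)=C_0\,s^{-\zeta-1}\{1+\delta(s)\},\qquad \delta(s)=O(s^{r_0})\ \mbox{ as } s\downarrow0,
\]
for some $C_0,r_0>0$. In case (H), $C_0=\xi$. With $D_b(s)=\int_0^1u^{b-\zeta-1}\{1+\delta(su)\}du$, the bias of the base plot at the sample fraction $s$ is
\[
A(s)=\xi D_1(s)-\xi\ \mbox{ in case (H)},\qquad
A(s)=\alpha-\frac{D_{a+1}(s)}{D_a(s)-D_{a+1}(s)}\ \mbox{ in case (P)}.
\]
Our second order conditions are stated in terms of $A$. If $\delta$ is a finite sum of positive powers up to $O(s^R)$, then so is $A$, by Taylor expansion. If $\delta$ has constant sign and is regularly varying at $0$ with index $r=-\rho>0$, then $A$ is asymptotically a nonzero multiple of $\delta$.

The asymptotic variance attached to a fixed filter is, by Lemmas 1--3 of the Appendix,
\[
V(\mu)=v_0\int_0^1K_\mu^2(u)\,du,\qquad K_\mu(u)=\int_{[u,1]}v^{-1}(\mu*\mu_\circ^{-1})(dv).
\]
We use this notation for all measures of finite norm.

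\vspace{0.3cm}\noindent
{\bf Theorem 1} {\it Assume $({\cal A})$ and, for some $R>0$ and $p\ge0$,
\begin{equation}
A(s)=\sum_{j=1}^pd_js^{r_j}+O(s^R),\qquad d_j\ne0,\quad 0<r_1<\ldots<r_p<R .
\label{exp}
\end{equation}
Let $N=\lfloor n^{2R/(1+2R)}\rfloor$ and $M>\|\mr\|$.
\begin{enumerate}
\item[i.] Among all filters with $\phi_\mu(r_1)=\ldots=\phi_\mu(r_p)=0$, the unique minimizer of $V$ is $\mr$, and $V(\mr)=v_p$. As $n\to\infty$,
\[
\hat\mu\to_p\mr,\qquad S_n(\hat\mu)/\log N\to_p v_p .
\]
\item[ii.] For every sequence $k\to\infty$ with $k=o(N)$,
\[
\sqrt k\,(\hat\xi_k-\xi)\to_d{\cal N}(0,v_p).
\]
\item[iii.] Suppose also that the remainder in \eqref{exp} is $o(s^R)$ and that $M\ge\|\mu_\circ^{-1}\|$. Let $\tilde\mu$ minimize $S_n(\mu*\hat\mu*\hat\mu)$ over $\mu\in\M$, and put $\tilde\xi=(\tilde\mu*\hat\mu*\hat\mu)x_n(N)$. Then
\[
\sqrt N\,(\tilde\xi-\xi)\to_d{\cal N}\Big(0,\,v_0\prod_{j=1}^p(1+1/r_j)^4\Big).
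\]
\end{enumerate}}

\noindent
{\bf Remark 1.} For $p=1$ and $r_1=r=-\rho$, part ii gives the variance \eqref{vE}. The standardized bias $\sqrt kA(k/n)$ is allowed to diverge. The agreement with model $({\cal E})$ goes beyond the variance.

In case (H), part i gives $V(\hat\mu-\mu_r)\to_p0$. So the selected kernel converges in $L^2(0,1)$ to
\[
K_{\mu_r}(u)=\frac{(1+r)^2-(1+r)(1+2r)u^r}{r^2}.
\]
This is an affine function of the true bias function $B(u)=u^{-\rho}-1$, whose shape is therefore recovered from flatness alone.

In case (P), the Appendix shows that the Gaussian limit is a Wiener integral $\int_0^1J_*dW$ with
\[
\int_0^1J_*(u)u^zdu=-\frac{(1+\xi)z(z-\xi)}{(1+z)^2(1+\xi+z)}\,\frac{1+r}{r}\,\frac{r-z}{1+r+z}.
\]
Let $\xi\notin\{0,r\}$. The poles show that $J_*$ is a combination of $1$, $\log u$, $u^\xi$ and $u^r$, and the zeros show that it is orthogonal to $1$, $u^\xi$ and $u^r$. In model $({\cal E})$ at $\delta=0$, with $u=\bar H(y)=(1+\tau y)^{-1/\xi}$, the score for $\xi$ is a multiple of $1+\log u$. The scores for $(\tau,\delta)$ span the centred functions $u^\xi$ and $u^r$. Hence $J_*$ is a multiple of the efficient score for $\xi$ in the extended GPD model.

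\vspace{0.3cm}\noindent
{\bf Remark 2.} By parts i and ii, $S_n(\hat\mu)/(k\log N)$ can serve as the variance estimate in a confidence interval for $\xi$. The optimality in part i is among filters. Estimators that import the size of the bias from a higher level, as in Caeiro et al.\ (2005), are not of this type. Part iii reaches the rate $\sqrt N$ of the whole range by applying the filter twice, in the manner of twicing (Tukey, 1977). For $p=1$ in case (H) its variance is that of joint ML estimation with unknown $\rho$ (Feuerverger and Hall, 1999), which is the information bound in Zhou (2026, Theorem 6).

\vspace{0.3cm}
In Theorem 1 each of the $p$ terms exceeds the noise at $N$ by a power of $n$. The next result shows how much is needed. It uses no third order condition.

\vspace{0.3cm}\noindent
{\bf Theorem 2} {\it Assume $({\cal A})$. Let $A$ have constant sign near $0$, with $|A|$ regularly varying of index $r>0$. Let $N\to\infty$ with $N\le n^\beta$ for some $\beta<1$, and let $M\ge\max(\|\mu_\circ\|,\|\mu_r\|)$. Put
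\[
A_\circ=\phi_\circ(r)A,\qquad \lambda_n=\frac{NA_\circ^2(N/n)}{v_0\log N}.
\]
\begin{enumerate}
\item[i.] $\phi_{\hat\mu}(r)\to_p0$ if and only if $\lambda_n\to\infty$.
\item[ii.] If $\lambda_n\to\lambda<\infty$, then
\[
\hat\mu\to_p(1-w)\mu_\circ+w\mu_r,\qquad w=\frac{\lambda}{\lambda+(1+r)^2(1+2r)^2r^{-4}} .
\]
If moreover $k\to\infty$, $k\le N$ and $\sqrt kA_\circ(k/n)\to b\in\mathbb R$, then
\[
\sqrt k\,(\hat\xi_k-\xi)\to_d{\cal N}\left((1-w)b,\ v_0\Big\{1+w^2\,\frac{1+2r}{r^2}\Big\}\right).
\]
\item[iii.] In case (H), let $\hat r$ minimize $S_n(\nu_h)$ over $h\in[r_-,r_+]$, where $0<r_-<r<r_+<\infty$. Then $\hat r\to_pr$ if and only if $\lambda_n\to\infty$. If $\lambda_n\to\lambda<\infty$, then $\PP(\hat r>r+\eta)\to1$ for some $\eta>0$.
\end{enumerate}}

\noindent
{\bf Remark 3.} The function $A_\circ$ is the leading bias of the plot $\mu_\circ x_n$. If $\sqrt NA(N/n)$ stays bounded, then $w=0$ and the principle removes none of this bias. Half of it is removed when the bias at $N$ equals $6\sqrt{\log N}$ standard deviations for $\rho=-1$, or $12\sqrt{\log N}$ for $\rho=-1/2$. Compromises between the first order and the extended fit have been obtained from explicit ridge penalties, for instance by Buitendag et al.\ (2019). Here the noise in the plot supplies the penalty.

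\vspace{0.3cm}
The left end of a plot is its noisiest part, so it is tempting to give it less weight. But the information on $V$ is spread evenly over $\log k$, and such weights discard most of it.

\vspace{0.3cm}\noindent
{\bf Theorem 3} {\it Assume the conditions of Theorem 1, with remainder $o(s^R)$ in \eqref{exp}. For $\gamma>0$ let $\hat\mu_\gamma$ minimize $\min_c\int_0^Nt^\gamma(\mu x_n(t)-c)^2dt$ over $\M$. Then $\phi_{\hat\mu_\gamma}(r_j)\to_p0$ for all $j$, but for every $\epsilon>0$ there is an $\eta>0$ such that
\[
\liminf_{n\to\infty}\PP\left(V(\hat\mu_\gamma)>v_p+\eta\right)\ge1-\epsilon .
\]}

\section{Case studies}

We compute the limits in Theorem 1 for four distributions from the simulation study of Beirlant et al.\ (2018). We take $N=\lfloor n^\beta\rfloor$, so that $R=\beta/\{2(1-\beta)\}$, and $M$ large enough.
\begin{itemize}
\item {\it The exponential distribution}, case (P) with $a=1$. Here $A=0$. The base plot has asymptotic variance $4/3$, and $\hat\mu\to_p\frac12\Delta_1+\frac12du$. The principle learns to average the moment estimate with the running mean of its own plot, and this gives the ML variance $1$.
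\item {\it The Burr distribution} $\bar F(x)=(1+x)^{-2}$, case (H). Here $1+\delta(s)=(1-s^{1/2})^{-1}$, so $r_j=j/2$ and $v_p=\xi^2\binom{p+2}{2}^2$. The ratio $v_p/\xi^2$ is $1$ for $\beta\le1/2$, $9$ for $1/2<\beta\le2/3$ and $36$ for $2/3<\beta\le3/4$. A longer range permits a larger $k$ but raises the variance at a given $k$.
\item {\it The Fr\'echet distribution}, case (H). Here $1+\delta(s)=\int_0^1(1-s)^{-v}dv$ has positive Taylor coefficients, so $r_j=j$ and $v_p=\xi^2(p+1)^2$ with $p=\lceil R\rceil-1$.
\item {\it The reversed Burr distribution} $\bar F(x)=(1+(1-x)^{-5})^{-1}$, case (P). Here $\xi=-1/5$ and $1+\delta(s)=(1-s)^{-6/5}$. For $2/3<\beta\le4/5$ we get $p=1$, $r_1=1$ and $v_1=2.56$, the extended GPD value.
\end{itemize}
The normal distribution has $\rho=0$ and does not satisfy $({\cal A})$.

Beirlant et al.\ (2018) take the variance over the whole sample. Theorem 2 shows that the range can be too short to identify $\rho$. It can also be too long.

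\vspace{0.3cm}\noindent
{\bf Proposition 1} {\it Let $\bar F(x)=(1+x^\tau)^{-1/r}$, $x>0$, with $\tau,r>0$, so that $\rho=-r$. Define $\hat r$ as in Theorem 2.iii, but with $N=n$. Then $\PP(\hat r>r+\eta)\to1$ for some $\eta>0$.}

\section{Conclusion}

For smooth tails with a power expansion, and on a matching intermediate range, the flattest filtered plot is asymptotically that of the minimum variance unbiased filter. With one bias term it reproduces the limit law of the extended Pareto and extended GPD fits without being told their form. The bias has to exceed the noise by more than $\sqrt{\log N}$, and weights $k^\gamma$ destroy the optimality.

The results concern linear filters and a fixed $F$. They do not cover the nonlinear likelihood and Bernstein algorithms of Beirlant et al.\ (2018), the case $\rho=0$, or a data-driven choice of $N$ and $M$. Since $V$ is learned over a time span $\log N$, we expect the convergence of $\hat\mu$ to be slow, and we make no claim about small samples.

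\section{Appendix}

Put $L=\log N$, $\|f\|_N^2=\int_0^Nf^2$ and $\Pi f=f-N^{-1}\int_0^Nf$, so that $S_n(\mu)=\|\Pi\mu x_n\|_N^2$. Since $\|f(u\,\cdot)\|_N\le u^{-1/2}\|f\|_N$, Minkowski's inequality gives
\begin{equation}
\|\mu f\|_N\le\|\mu\|\,\|f\|_N .
\label{mink}
\end{equation}
Let ${\cal C}$ be the space of continuous functions on $(0,1]$ that vanish at $0+$. The map $\mu\mapsto q\mu$ identifies $\M$ with a bounded subset of the dual of ${\cal C}$, which is weak$^*$ closed because $1/q\in{\cal C}$. Hence $\M$ is compact and metrizable, and $\mu\mapsto\int fd\mu$ is continuous whenever $f/q\in{\cal C}$. By compactness, convergence in $\M$ is equivalent to convergence of all moments. Convolution is therefore jointly continuous on such sets. The map $u\mapsto x_n(u\,\cdot)$ is bounded and continuous into $L^2(0,N)$, so $S_n$ is continuous on $\M$ and attains its minimum. The same holds for the weighted criterion.

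In Lemmas 1 and 3 we assume $({\cal A})$, $N\to\infty$ and $N\le n^\beta$ with $\beta<1$.

\vspace{0.3cm}\noindent
{\bf Lemma 1} {\it There are versions of the plots, a Brownian motion $W$, random variables $m=m_n$ with $m/n\to1$ a.s., and an $\epsilon>0$ such that for $0<t\le N$
\[
x_n(t)=\xi+A(t/m)+e_n(t),\qquad e_n(t)=Z(t)1_{\{t\ge1\}}+R_n(t),
\]
where $\sup_{t\le N}(1+t)^{1/2+\epsilon}|R_n(t)|=O(1)$ a.s. The process $Z(t)=t^{-1}\int_0^tJ(y/t)\,dW(y)$ is continuous, and $\tilde J(z)=\int_0^1J(u)u^zdu$ equals
\[
\frac{\xi z}{(1+z)^2}\ \mbox{ in case (H)},\qquad
-\frac{\alpha(\alpha+1)z(z-\xi)}{(1+z)(z+\alpha)(z+\alpha+1)}\ \mbox{ in case (P)}.
\]}

\noindent{\it Proof.} Let $\Gamma_j$ be the partial sums of independent standard exponential variables. Put $m=\Gamma_{n+1}$ and $G(y)=\Gamma_{\lfloor y\rfloor+1}$. For each $n$ we may take $X_{n-\lfloor y\rfloor,n}=U(m/G(y))$. By Koml\'os et al.\ (1976) there is a Brownian motion with $G(y)-y-W(y)=O(\log(2+y))$ a.s. We also have $G(y)\asymp1+y$, and $W(y)=O(y^{1/2}\max(y^\eta,y^{-\eta}))$ for every $\eta>0$. In this proof the implied constants are random, but do not depend on $y$, $t$ or large $n$.

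The function $T_m(y)=T(y/m)/(C_0m^\zeta)$ satisfies $-T_m'(y)=y^{-\zeta-1}\{1+\delta(y/m)\}$. Put $\epsilon_1=r_0(1-\beta)/\beta$ and fix $0<\epsilon<\min(1/2,\epsilon_1,a-\zeta-1/2)$. For $1\le y\le N$ we have $(y/n)^{r_0}\le y^{-\epsilon_1}$. Integrating $T_m'$ from $y$ to $G(y)$ gives, for small $\eta$,
\begin{align*}
T_m(G(y))-T_m(y)&=-y^{-\zeta-1}(G(y)-y)\left\{1+O(y^{-1/2+\eta})+O(y^{-\epsilon_1})\right\}\\
&=-y^{-\zeta-1}W(y)+O(y^{-\zeta-1/2-\epsilon}).
\end{align*}
For $y<1$ the left side is $O((1+y^{-\zeta})\log(e/y))$, and $y^{-\zeta-1}W(y)=O(y^{-\zeta-1/2-\eta})$. Both bounds are integrable against $y^{b-1}dy$ on $(0,1)$ when $b\ge a$. Hence, for $b\in\{a,a+1\}$ and $1\le t\le N$,
\begin{equation}
\bar I_b(t):=t^\zeta b\int_0^1u^{b-1}\{T_m(G(tu))-T_m(G(t))\}du=D_b(t/m)+Z_b(t)+O(t^{-1/2-\epsilon}).
\label{Ib}
\end{equation}
Here the range $u<1/t$ contributes $O(t^{\zeta-b})$ to the error, and
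\[
Z_b(t)=\frac1t\Big\{W(t)-b\int_0^1u^{b-\zeta-2}W(tu)du\Big\}=\frac1t\int_0^tJ_b(y/t)\,dW(y),
\]
with $J_b(v)=1-b\int_v^1u^{b-\zeta-2}du$. Direct integration gives $\tilde J_b(z)=(z-\zeta)/\{(1+z)(z+b-\zeta)\}$.

In case (H), $x_n=\xi\bar I_1$, and the claim follows with $J=\xi J_1$. In case (P), $\bar I_b(t)=I_b(t)/\{C_0(m/t)^\xi\}$. So $x_n=\Phi(\bar I_a,\bar I_{a+1})$ for $t\ge2$, where $\Phi(x,y)=a-y/(x-y)$. At $(1/\alpha,1/(\alpha+1))$ the gradient of $\Phi$ is $\alpha(\alpha+1)(\alpha,-\alpha-1)$. We have $D_b(t/m)=1/(b-\xi)+O(t^{-\epsilon_1})$ and $Z_b(t)=O(t^{-1/2+\eta})$. Expanding $\Phi$ around $(D_a(t/m),D_{a+1}(t/m))$ in \eqref{Ib} gives the claim, with $J=\alpha(\alpha+1)\{\alpha J_a-(\alpha+1)J_{a+1}\}$, for all $t$ above a random $t_0$ that does not depend on $n$. For $2\le t\le t_0$,
\[
|x_n(t)-a|\le2t_0^a\,\frac{X_{n,n}-X_{n-\lfloor t_0\rfloor,n}}{X_{n,n}-X_{n-1,n}},
\]
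and the ratio converges a.s.\ to a finite limit. For $t<2$ the claim is immediate. \hfill$\Box$

\vspace{0.3cm}\noindent
{\bf Lemma 2} {\it For every $\mu$ of finite norm, $\EE(\mu Z(1))^2=V(\mu)$, and $V(\mu)>0$ unless $\mu=0$. Moreover $V(\mu_\circ)=v_0$ and
\begin{equation}
V(\mu*\nu_r)=(1+1/r)^2V(\mu).
\label{iso}
\end{equation}
If $\mu$ is a filter with $\phi_\mu(r_j)=0$ at distinct $r_1,\ldots,r_p>0$, then
\begin{equation}
V(\mu)=v_p+V(\mu-\mr).
\label{pyth}
\end{equation}
If $\mu$ is any filter and $w$ is defined by $\phi_\mu(r)=(1-w)\phi_\circ(r)$, then
\begin{equation}
V(\mu)=v_0\{1+w^2(1+2r)r^{-2}\}+V(\mu-(1-w)\mu_\circ-w\mu_r).
\label{pyth2}
\end{equation}}

\noindent{\it Proof.} The variable $\mu Z(1)$ is the Wiener integral of a function with Mellin transform $\tilde J\phi_\mu$, while
\[
\int_0^1K_\mu(u)u^zdu=\frac{\phi_\mu(z)}{(1+z)\phi_\circ(z)} .
\]
On the line ${\rm Re}\,z=-1/2$ we have $|z-c|=|z+1+c|$ for every real $c$. Taking $c=0$, $\xi$ and $r$ shows that $|\tilde J(z)|^2=v_0|(1+z)\phi_\circ(z)|^{-2}$ and $|\phi_{\nu_r}(z)|=1+1/r$ on this line. Plancherel's formula $\int_0^1f^2=(2\pi)^{-1}\int|\tilde f(-1/2+i\omega)|^2d\omega$ now gives the first two claims and \eqref{iso}. Since $K_{\mu_\circ}=1$, we get $V(\mu_\circ)=v_0$ and $V(\mr)=v_p$.

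The transform of $K_{\mr}$ is rational, vanishes at infinity and has simple poles at $-1$ and $-1-r_j$. So $K_{\mr}$ lies in the span of $1,u^{r_1},\ldots,u^{r_p}$. The transform of $K_{\mu-\mr}$ vanishes at $0,r_1,\ldots,r_p$, so this function is orthogonal to that span. This proves \eqref{pyth}. The same argument with the span of $1$ and $u^r$ splits off the last term of \eqref{pyth2}. The first term follows because $K_{\mu_r}-1$ is orthogonal to $1$ and has squared norm $(1+1/r)^2-1$. \hfill$\Box$

\vspace{0.3cm}\noindent
{\bf Lemma 3} {\it Let $k\to\infty$ with $k\le N$, and put $Z^{(k)}(u)=\sqrt kZ(ku)$. For every fixed $M$:
\begin{enumerate}
\item[(a)] $Z^{(k)}/q$ is a random element of ${\cal C}$ with the law of $Z/q$, and $\sup_{u\le1}|\sqrt ke_n(ku)-Z^{(k)}(u)|/q(u)\to_p0$.
\item[(b)] $\sup_{\mu\in\M}\int_0^N|\mu e_n|=O_p(\sqrt N)$.
\item[(c)] $V$ is continuous on $\M$, $\|e_n\|_N^2=O_p(L)$, and $\sup_{\mu\in\M}\left|L^{-1}\|\Pi\mu e_n\|_N^2-V(\mu)\right|\to_p0$.
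\item[(d)] If $\mu_n\in\M$ is random and $\mu_n\to_p\mu$ for a fixed $\mu$, then $\sqrt k\,\mu_ne_n(k)\to_d{\cal N}(0,V(\mu))$.
\end{enumerate}}

\noindent{\it Proof.} By Brownian scaling, $Y(v)=e^{v/2}Z(e^v)$ is a stationary centred Gaussian process with continuous paths. It has the spectral density $|\tilde J(-1/2+i\omega)|^2/(2\pi)$ and is therefore ergodic. Let $c_Y$ be its covariance function. The supremum of $|Y|$ over a bounded interval has finite moments, so $Y(-v)=o(v)$ a.s.\ as $v\to\infty$, by the Borel--Cantelli lemma.

(a) With $u=e^{-v}$ we have $Z^{(k)}(u)/q(u)=Y(\log k-v)/(1+v)$, which proves the first claim. The supremum in the second claim is at most
\[
O(1)\sup_{u\le1}\frac{(1+ku)^{-\epsilon}}{\log(e/u)}+\sup_{v\ge0}\frac{|Y(-v)|}{1+v+\log k},
\]
and both terms tend to $0$ a.s.

(b) By (a), $\sqrt N|e_n(Nu)|\le O_p(1)q(u)$. Since $q$ is submultiplicative, $\sqrt N|\mu e_n(Nu)|\le O_p(1)Mq(u)$ for all $\mu\in\M$. The function $q$ is integrable.

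(c) We have $\|R_n\|_N=O(1)$ and $\int_1^NZ^2=\int_0^LY^2=O_p(L)$. This gives the bound on $\|e_n\|_N$, and by \eqref{mink} it allows us to drop $R_n$. By (b), omitting $\Pi$ changes the squared norm by $O_p(1)$. What remains is
\[
L^{-1}\|\mu(Z1_{[1,\infty)})\|_N^2=\iint(uu')^{-1/2}c_L(-\log u,-\log u')\,\mu(du)\mu(du'),
\]
where
\[
c_L(v,v')=\frac1L\int_0^L1_{\{s\ge v\vee v'\}}Y(s-v)Y(s-v')\,ds .
\]
By Lemma 2, $V(\mu)$ is the same double integral with $c_Y(v-v')$ in place of $c_L(v,v')$. As $c_Y$ is bounded and continuous, $V$ and its bilinear form are continuous on $\M$.

Fix $H>0$. The ergodic theorem for variables with values in $C([0,H]^2)$ shows that $c_L(v,v')\to c_Y(v-v')$ uniformly on $[0,H]^2$. Everywhere, $|c_L|\le L^{-1}\int_0^LY^2\to c_Y(0)$. Finally $\int_{u<e^{-H}}u^{-1/2}|\mu|(du)\le M/(1+H)$. The supremum in (c) is therefore at most $4M^2c_Y(0)/(1+H)+o_p(1)$. Now let $H\to\infty$.

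(d) By (a), $\sqrt k\,\mu_ne_n(k)=\int Z^{(k)}d\mu_n+o_p(1)$, and the sequence $Z^{(k)}/q$ is tight in ${\cal C}$. Weak$^*$ convergence of bounded functionals is uniform on compact subsets of ${\cal C}$. So $\int Z^{(k)}d(\mu_n-\mu)\to_p0$, whatever the dependence between $\mu_n$ and $Z$. The variable $\int Z^{(k)}d\mu$ has the law ${\cal N}(0,V(\mu))$. \hfill$\Box$

\vspace{0.3cm}\noindent
{\it Proof of Theorem 1.} Put $c_j=d_j(N/m)^{r_j}$ and $g(t)=\sum_jc_j(t/N)^{r_j}$. Since $(N/n)^R\sim N^{-1/2}$, Lemma 1 gives
\begin{equation}
x_n=\xi+g+y,\qquad \sup_{t\le N}|y(t)-e_n(t)|=O(N^{-1/2}).
\label{gy}
\end{equation}
Thus parts (b) and (c) of Lemma 3 hold with $y$ in place of $e_n$. Also $\sqrt N|c_j|\asymp(n/N)^{R-r_j}$ grows like a positive power of $n$.

Let $D(\mu)=\|\Pi\mu g\|_N$. The functions $1,u^{r_1},\ldots,u^{r_p}$ are linearly independent, so
\begin{equation}
D(\mu)\asymp\sqrt N\max_j|c_j\phi_\mu(r_j)|,\qquad \sup_{t\le N}|\Pi\mu g(t)|=O(D(\mu)/\sqrt N),
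\label{D}
\end{equation}
with constants that depend only on $\mathbf r$. If $p=0$, then $D=0$. Bounding the cross term by Lemma 3(b), we obtain, uniformly on $\M$,
\begin{equation}
S_n(\mu)=D(\mu)^2+O_p(1)D(\mu)+\|\Pi\mu y\|_N^2,\qquad \|\Pi\mu y\|_N^2=LV(\mu)+o_p(L).
\label{key}
\end{equation}

{\it Part i.} The first claim is \eqref{pyth}. By \eqref{pyth}, compactness and continuity, for every open neighbourhood ${\cal O}$ of $\mr$ there is an $\eta>0$ such that
\begin{equation}
\mu\in\M\setminus{\cal O}\ \mbox{ and }\ \max_j|\phi_\mu(r_j)|\le\eta\quad\Longrightarrow\quad V(\mu)>v_p+\eta .
\label{sep}
\end{equation}
Now $S_n(\hat\mu)\le S_n(\mr)=Lv_p+o_p(L)$. By \eqref{key}, $D(\hat\mu)=O_p(\sqrt L)$ and $V(\hat\mu)\le v_p+o_p(1)$. By \eqref{D}, $\phi_{\hat\mu}(r_j)\to_p0$ for all $j$. So \eqref{sep} gives $\hat\mu\to_p\mr$. Then \eqref{key} also gives $S_n(\hat\mu)\ge Lv_p+o_p(L)$, which completes part i.

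{\it Part ii.} We first sharpen the bound on $D(\hat\mu)$. By linear independence there are finitely supported measures $\chi_i$ with $\phi_{\chi_i}(0)=0$ and $\phi_{\chi_i}(r_j)=1_{\{i=j\}}$. Put
\[
\kappa_n=\sum_i|\phi_{\hat\mu}(r_i)|\,\|\chi_i\|,\qquad \theta=\frac{\kappa_n}{M-\|\mr\|},\qquad
\mu'=(1-\theta)\Big(\hat\mu-\sum_i\phi_{\hat\mu}(r_i)\chi_i\Big)+\theta\mr .
\]
With probability tending to one, $\theta\le1$. In that case $\mu'\in\M$, $D(\mu')=0$ and $\|\mu'-\hat\mu\|=O(\kappa_n)$. By \eqref{mink} and Lemma 3(c),
\[
\|\Pi\mu'y\|_N^2-\|\Pi\hat\mu y\|_N^2=\kappa_nO_p(L)=D(\hat\mu)\,o_p(1).
\]
The last step uses \eqref{D} and $\sqrt N|c_j|/L\to\infty$. The inequality $S_n(\hat\mu)\le S_n(\mu')$ and the first formula in \eqref{key} now give $D(\hat\mu)^2\le O_p(1)D(\hat\mu)$. Hence
\begin{equation}
c_j\phi_{\hat\mu}(r_j)=O_p(N^{-1/2}),\qquad j=1,\ldots,p.
\label{sharp}
\end{equation}
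By \eqref{gy} and \eqref{sharp}, $\sqrt k(\hat\xi_k-\xi)=\sqrt k\,\hat\mu e_n(k)+O_p(\sqrt{k/N})$. Lemma 3(d) completes the proof.

{\it Part iii.} By \eqref{sharp}, $D(\mu*\hat\mu*\hat\mu)=O_p(1)$ uniformly in $\mu\in\M$. Apply \eqref{key} with the bound $M^3$ in place of $M$. Together with part i, continuity of convolution and \eqref{iso}, it gives, uniformly on $\M$,
\[
L^{-1}S_n(\mu*\hat\mu*\hat\mu)\to_pV(\mu*\mr*\mr)=V(\mu*\mu_\circ*\mu_\circ)\prod_j(1+1/r_j)^4 .
\]
By \eqref{pyth} with $p=0$, the limit has the unique minimizer $\mu_\circ^{-1}\in\M$ and the minimum $v_0\prod_j(1+1/r_j)^4$. So $\tilde\mu\to_p\mu_\circ^{-1}$. The contribution of $g$ to $\tilde\xi$ is $\sum_jc_j\phi_{\hat\mu}(r_j)^2\phi_{\tilde\mu}(r_j)$. This is $o_p(N^{-1/2})$ by \eqref{sharp} and $\phi_{\hat\mu}(r_j)\to_p0$. The error in \eqref{gy} is now $o(N^{-1/2})$. Lemma 3(d) with $k=N$ gives the result. \hfill$\Box$

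\vspace{0.3cm}\noindent
{\it Proof of Theorem 2.} Put $A_N=A(N/n)$. The uniform convergence theorem for regularly varying functions gives $A(t/m)=A_N\{(t/N)^r+o(1)\}$ uniformly on $(0,N]$. The variance of $u^r$ under the uniform law on $(0,1)$ is $\kappa=r^2/\{(1+r)^2(1+2r)\}$. By Lemma 3(b), the cross term between bias and noise in $S_n(\mu)$ is $O_p(\sqrt N|A_N|)=o_p(L+NA_N^2)$. Lemma 3(c) then gives, uniformly on $\M$,
\begin{equation}
L^{-1}S_n(\mu)=V(\mu)+\lambda_nv_0\kappa\left(\frac{\phi_\mu(r)}{\phi_\circ(r)}\right)^2+o_p(1+\lambda_n).
\label{key2}
\end{equation}
If $\lambda_n\to\infty$, comparison of $\hat\mu$ with $\mu_r$ shows that $\phi_{\hat\mu}(r)\to_p0$.

Let $\lambda_n\to\lambda<\infty$. With $w$ as in Lemma 2, the limit of \eqref{key2} is
\[
v_0\left\{1+w^2(1+2r)r^{-2}+\lambda\kappa(1-w)^2\right\}+V(\mu-(1-w)\mu_\circ-w\mu_r).
\]
Its unique minimizer over all filters is $(1-w)\mu_\circ+w\mu_r$ with the value of $w$ stated in the theorem. This filter lies in the convex compact set $\M$, so $\hat\mu$ converges to it in probability. Regular variation also gives
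\[
\hat\xi_k-\xi=A(k/n)\{\phi_{\hat\mu}(r)+o_p(1)\}+\hat\mu e_n(k),
\]
and Lemma 3(d) completes part ii. If $\lambda_n\not\to\infty$, pass to a subsequence with a finite limit. Along it $\phi_{\hat\mu}(r)\to_p(1-w)\phi_\circ(r)>0$. This completes part i.

For part iii, note that $\|\nu_h\|$ is bounded on $[r_-,r_+]$ and that \eqref{key2} holds for any fixed norm bound. Hence, uniformly in $h$,
\[
L^{-1}S_n(\nu_h)=v_0\Big(1+\frac1h\Big)^2\left\{1+\lambda_n\kappa\Big(\frac{h-r}{1+h+r}\Big)^2\right\}+o_p(1+\lambda_n).
\]
If $\lambda_n\to\infty$, divide by $\lambda_n$. The limit vanishes only at $h=r$, so $\hat r\to_pr$. If $\lambda_n\to\lambda<\infty$, the limit has a strictly negative derivative on $[r_-,r]$. Its minimizers then form a compact subset of $(r,r_+]$, which proves the last claim. Necessity of $\lambda_n\to\infty$ again follows by taking subsequences. \hfill$\Box$

\vspace{0.3cm}\noindent
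{\it Proof of Theorem 3.} We work in $L^2((0,1),u^\gamma du)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_\gamma$. This space contains $q$ because $\gamma>0$. With $g$ and $y$ from \eqref{gy}, put $g_n(u)=\sqrt Ng(Nu)$ and $y_n(u)=\sqrt Ny(Nu)$. Up to the factor $N^\gamma$, the criterion is
\[
\Sigma_n(\mu)=\min_c|\mu g_n+\mu y_n-c|_\gamma^2 .
\]
By Lemma 3(a) and the assumption on the remainder, $\sup|y_n-Z^{(N)}|/q\to_p0$. Uniformly in $\mu$, it follows that $|\mu y_n-\mu Z^{(N)}|_\gamma=o_p(1)\|\mu\|$ and $|\mu y_n|_\gamma=O_p(1)\|\mu\|$. So $\Sigma_n(\hat\mu_\gamma)\le\Sigma_n(\mr)=O_p(1)$. This forces $\sqrt Nc_j\phi_{\hat\mu_\gamma}(r_j)=O_p(1)$, and the first claim follows.

Let $P$ be the projection on the orthogonal complement of $1,u^{r_1},\ldots,u^{r_p}$, and put $\Psi_n(\mu)=|P\mu Z^{(N)}|_\gamma^2$. By dominated convergence, $\Psi_n$ is a.s.\ continuous on $\M$. It has the same law as $\Psi(\mu)=|P\mu Z|_\gamma^2$. Since $P$ removes $\mu g_n$ and constants, $\Sigma_n\ge\Psi_n+o_p(1)$ uniformly on $\M$.

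Conversely, fix a filter $\mu$ with $\|\mu\|<M$ and $\phi_\mu(r_j)=0$ for all $j$. Write $\mu y_n-P\mu y_n=b_0+\sum_jb_ju^{r_j}$, where $b_j=O_p(1)$. The filter $\mu'=\mu-\sum_jb_j\chi_j/(\sqrt Nc_j)$ satisfies $\|\mu'-\mu\|\to_p0$ and $\mu'g_n=-\sum_jb_ju^{r_j}$. So it lies in $\M$ with probability tending to one, and $\Sigma_n(\mu')=\Psi_n(\mu)+o_p(1)$. For every such $\mu$ we conclude that
\begin{equation}
\Psi_n(\hat\mu_\gamma)\le\Psi_n(\mu)+o_p(1).
\label{psi}
\end{equation}

We next show that $\mr$ is a.s.\ not a local minimizer of $\Psi$ among these filters. Put $Z_*=\mr Z$. By \eqref{iso} and polarization, $\EE Z_*(u)Z_*(u')=v_p/\max(u,u')$. For $0<v<1$ let $\chi=\mr*(\Delta_1-\Delta_v)$, whose symbol vanishes at $0$ and at all $r_j$. Define
\[
\Lambda=\langle PZ_*,P\chi Z\rangle=|PZ_*|_\gamma^2-\langle PZ_*,Z_*(v\,\cdot)\rangle .
\]
Let $f_0,\ldots,f_p$ be an orthonormal basis of the span of $1,u^{r_1},\ldots,u^{r_p}$. Then
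\[
\frac1{v_p}\EE\langle PZ_*,Z_*(v\,\cdot)\rangle=\frac1\gamma-\sum_i\iint\frac{f_i(u)f_i(u')}{\max(u,vu')}(uu')^\gamma\,du\,du' .
\]
As $v\downarrow0$, the sum tends to $\int_0^1u^{\gamma-1}\sum_i\langle1,f_i\rangle f_i(u)\,du=1/\gamma$ by dominated convergence. Hence $\EE\Lambda\to\EE|PZ_*|_\gamma^2$. This limit is positive because $uZ_*(u)$ is a multiple of a Brownian motion. Fix $v$ with $\EE\Lambda>0$. The variable $\Lambda-\EE\Lambda$ belongs to the second Wiener chaos, so it is either zero or has no atoms. In both cases $\Lambda\ne0$ a.s.

For small $\theta>0$ we have $\|\mr\pm\theta\chi\|<M$ and
\[
\min_\pm\Psi(\mr\pm\theta\chi)=\Psi(\mr)-2\theta|\Lambda|+\theta^2|P\chi Z|_\gamma^2 .
\]
Given $\epsilon$, we can therefore fix $\theta$, a number $\eta'>0$ and an open neighbourhood ${\cal O}$ of $\mr$ such that this minimum is below $\inf_{\cal O}\Psi-\eta'$ with probability at least $1-\epsilon$. By \eqref{psi}, $\liminf_n\PP(\hat\mu_\gamma\notin{\cal O})\ge1-\epsilon$. The theorem now follows from the first claim and \eqref{sep}. \hfill$\Box$

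\vspace{0.3cm}\noindent
{\it Proof of Proposition 1.} Here $-sT'(s)=\xi/(1-s^r)$ on $(0,1)$, and $\log X_1$ has finite variance. The empirical law of the $\log X_i$ then converges a.s.\ in the quadratic Wasserstein distance. Equivalently, $s\mapsto\log X_{n-\lfloor ns\rfloor,n}$ converges to $T$ in $L^2(0,1)$. By \eqref{mink}, the map $f\mapsto\int_0^1f(u\,\cdot)du-f$ is bounded on that space. It sends these two functions to $x_n(ns)$ and $\xi\sum_{j\ge0}s^{jr}/(1+jr)$. Hence, uniformly in $h\in[r_-,r_+]$,
\[
\frac{S_n(\nu_h)}{n}\to\sum_{i,j\ge1}\psi_i(h)\psi_j(h)\kappa_{ij}\quad\mbox{a.s.},\qquad
\psi_j(h)=\frac{\xi}{1+jr}\,\frac{1+h}{h}\,\frac{jr-h}{1+h+jr},
\]
where $\kappa_{ij}>0$ is the covariance of $u^{ir}$ and $u^{jr}$ under the uniform law. We have $|\psi_j|+|\psi_j'|=O(1/j)$ and $\kappa_{ij}=O((ij)^{-1/2})$, so the series may be differentiated termwise. For $h\le r$, all $\psi_j\ge0$ and $\psi_j'<0$, and $\psi_j>0$ for $j\ge2$. The limit thus has a strictly negative derivative on $[r_-,r]$, and its minimizers form a compact subset of $(r,r_+]$. \hfill$\Box$

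\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. {\it Extremes} 2.
\item Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. {\it J. Statist. Plann. Inference} 139.
\item Beirlant, J., Maribe, G., Naveau, Ph. and Verster, A. (2018). Bias reduced peaks over threshold tail estimation. arXiv:1810.01296.
\item Belzile, L.R. and Davison, A.C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
\item Bladt, M., Albrecher, H. and Beirlant, J. (2020). Threshold selection and trimming in extremes. {\it Extremes} 23.
\item Buitendag, S., Beirlant, J. and de Wet, T. (2019). Ridge regression estimators for the extreme value index. {\it Extremes} 22.
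\item Caeiro, F., Gomes, M.I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. {\it REVSTAT} 3.
\item Cai, J.-J., de Haan, L. and Zhou, C. (2013). Bias correction in extreme value statistics with index around zero. {\it Extremes} 16.
\item Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. {\it Proc. IEEE} 57.
\item Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. {\it Ann. Statist.} 13.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction.} Springer.
\item Diebolt, J., Guillou, A. and Rached, I. (2007). Approximation of the distribution of excesses through a generalized probability-weighted moments method. {\it J. Statist. Plann. Inference} 137.
\item Drees, H. (1998). A general class of estimators of the extreme value index. {\it J. Statist. Plann. Inference} 66.
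\item Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. {\it Bernoulli} 9.
\item Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. {\it Ann. Statist.} 27.
\item Gomes, M.I. and Martins, M.J. (2002). ``Asymptotically unbiased'' estimators of the tail index based on external estimation of the second order parameter. {\it Extremes} 5.
\item Gomes, M.I. and Pestana, D. (2007). A sturdy reduced-bias extreme quantile (VaR) estimator. {\it J. Amer. Statist. Assoc.} 102.
\item Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3.
\item Hosking, J.R.M. and Wallis, J.R. (1987). Parameter and quantile estimation for the generalized Pareto distribution. {\it Technometrics} 29.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. {\it Z. Wahrsch. verw. Gebiete} 34.
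\item Reiss, R.-D. and Thomas, M. (2007). {\it Statistical Analysis of Extreme Values}, 3rd ed. Birkh\"auser.
\item Tukey, J.W. (1977). {\it Exploratory Data Analysis.} Addison-Wesley.
\item Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{list}

\end{document}
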